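# A Short Proof that Sequences of Estimators Yield Mixture Likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A web experiment is often monitored by treating an estimate as normal and forming a mixture likelihood ratio from the estimate and its standard error. Fellows (2017) states that, for generalized method of moments (GMM) estimators observed in large batches, this statistic is asymptotically equivalent to an exact mixture sequential probability ratio test (mSPRT).

We prove this with one application of Jensen's inequality. The proof needs no batches, no likelihood expansion and no smoothness of the prior, and it gives a stronger conclusion. Equivalence holds at every parameter value for every prior of full support. For other priors it can fail, and we locate the exceptions. We also prove the companion theorem for maximum likelihood and a type I error bound under continuous monitoring.

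## 1 Introduction

The results of an A/B test are usually inspected while the test is still running, so its error guarantee has to survive repeated looks. The mSPRT gives such a guarantee when a likelihood is available. Many web metrics, however, come only with an estimator and a standard error.

The main result of Fellows (2017), Theorem 5 there, says that these two quantities are enough. Its argument linearizes a GMM estimator and groups the data into batches large enough to be nearly normal. It then invokes a Taylor expansion for maximum likelihood estimators (Theorem 2 there) and removes the covariance as a nuisance parameter (Theorem 3 there).

None of these steps is needed. The approximate and exact statistics both integrate $e^{-q}$ against the prior, for a nonnegative quadratic $q$. The two functions $1+q$ have a ratio uniformly close to one, and Jensen's inequality carries this relation through any prior. Neither integral has to be evaluated.

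Section 2 reviews earlier work and makes the claim precise. Section 3 proves it. Section 4 sharpens it for smooth priors and shows which stronger versions are false. Section 5 treats the usual metrics and continuous monitoring. Only Sections 2 and 3 are needed for the main theorem.

## 2 Preliminaries: Mixture Likelihood Ratios

Let $X_1,X_2,\dots$ be independent with density $f(\cdot\mid\theta)$, where $\theta\in\mathbb R^d$, and consider $H_0:\theta=\theta_0$. Given a prior $G$, which may be any probability measure on the parameter space, Robbins (1970) replaced the simple likelihood ratio of Wald (1945) by

$$
\Lambda_n=\int\prod_{i=1}^n\frac{f(X_i\mid t)}{f(X_i\mid\theta_0)}\,G(dt).
$$

Ville's (1939) inequality states that a nonnegative supermartingale with $M_0=1$ satisfies $P(\sup_nM_n\ge a)\le1/a$. Rejecting when $\Lambda_n\ge1/\alpha$ therefore has level $\alpha$.

Write $\phi(\cdot\mid t,S)$ for the $N(t,S)$ density. Given an estimator $\hat\theta_n$ and a positive definite covariance estimate $\hat\Sigma_n$, the statistic of interest is

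$$
\hat\Lambda_n=\frac{\int\phi(\hat\theta_n\mid t,n^{-1}\hat\Sigma_n)\,G(dt)}{\phi(\hat\theta_n\mid\theta_0,n^{-1}\hat\Sigma_n)}.
$$

The standing assumption is that of Fellows: at the true value $\theta$, for some positive definite $\Sigma$,

$$
\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta)\Rightarrow N(0,I),\qquad \hat\Sigma_n\to\Sigma\ \text{ in probability}.\tag{A}
$$

A GMM estimator has no likelihood attached to it. The reference test in Fellows's argument is the exact mSPRT for normal observations with the limiting covariance. We write $\Lambda_n^*$ for the mSPRT with prior $G$ based on independent $Y_1,\dots,Y_n\sim N(\theta,\Sigma)$, with $\Sigma$ known.

Sequential tests built from estimators go back at least to Cox (1963). Versions of $\hat\Lambda_n$ are used by Johari et al. (2022), Pace and Salvan (2020) and Di Caterina et al. (2026). The classical justification is Laplace's approximation (Jeffreys, 1961; Walker, 1969), which evaluates each integral and requires a fixed prior with a continuous positive density. Time-uniform guarantees have been obtained from weak or strong invariance principles by Robbins and Siegmund (1970), Bibaut et al. (2022) and Waudby-Smith et al. (2024).

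Fellows defines equivalence as convergence in distribution of one sequence of statistics to another. Both sequences typically drift to $0$ or $\infty$, and we formalize the definition as follows.

**Definition 1.** Two sequences $\Lambda_n'$ and $\Lambda_n$ *merge* at $\theta$ if $Eh(\Lambda_n')-Eh(\Lambda_n)\to0$ for every continuous $h:[0,\infty]\to\mathbb R$. The first is *asymptotically valid* for the second if they merge at $\theta_0$. It is *asymptotically equivalent* to the second if they merge at every $\theta$.

This definition ignores the speed of the drift, so our main theorem proves more.

**Definition 2.** The sequences *agree on the log scale* if they can be placed on one probability space, preserving the distribution of each term, so that

$$
\log\Lambda_n'-\log\Lambda_n=o_p\big(1+|\log\Lambda_n|\big).
$$

Agreement on the log scale implies merging. Indeed, $s(x)=x/(1+|x|)$ satisfies $|s(x)-s(y)|\le2|x-y|/(1+|y|)$, and every $h$ in Definition 1 is a uniformly continuous function of $s\circ\log$.

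## 3 Sequences of Estimators

For measurable $q:\mathbb R^d\to[0,\infty)$, put

$$
J(q)=-\log\int e^{-q}\,dG\ \in[0,\infty).
$$

Call two nonnegative numbers $x,y$ *$\epsilon$-close* if the ratio of $1+x$ to $1+y$ lies in $[(1+\epsilon)^{-1},1+\epsilon]$. In that case $|x-y|\le\epsilon(1+y)$.

**Lemma 1.** *If $\hat q(t)$ and $q(t)$ are $\epsilon$-close for every $t$, then so are $J(\hat q)$ and $J(q)$.*

**Proof:** By Jensen's inequality,

$$
\int e^{-(1+\hat q)}\,dG\ \ge\ \int\big(e^{-(1+q)}\big)^{1+\epsilon}dG\ \ge\ \Big(\int e^{-(1+q)}\,dG\Big)^{1+\epsilon}.
$$

Hence $1+J(\hat q)\le(1+\epsilon)(1+J(q))$. Now exchange $q$ and $\hat q$. $\blacksquare$

The inequality used here is the familiar monotonicity of $L^p$ norms. Comparing integrals through their exponents is also standard in singular learning theory (Watanabe, 2009).

Write $\|x\|_S^2=x^TS^{-1}x$, and let $\rho$ be the $\|\cdot\|_\Sigma$-distance from $\theta$ to the support of $G$.

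**Theorem 1 (main theorem).** *Let $\hat\theta_n$ be any estimator satisfying (A) at $\theta$. Then $\hat\Lambda_n$ and $\Lambda_n^*$ agree on the log scale in each of the following cases.*

*(1) $\theta=\theta_0$. The prior is arbitrary and may change with $n$.*

*(2) The prior is fixed and $\rho\ne\|\theta-\theta_0\|_\Sigma$. This includes every $\theta\ne\theta_0$ in the support of $G$.*

*In particular, if $G$ has full support and (A) holds at every $\theta$, then $\hat\Lambda_n$ is asymptotically equivalent to the exact mSPRT $\Lambda_n^*$.*

**Proof:** By (A), $(\sqrt n(\hat\theta_n-\theta),\hat\Sigma_n)\Rightarrow(Z,\Sigma)$ with $Z\sim N(0,\Sigma)$. By Skorokhod's representation theorem (Billingsley, 1999, Theorem 6.7), we may pass to copies for which this convergence is almost sure. Set $\bar Y_n=\theta+Z/\sqrt n$, which has the distribution of the mean of $Y_1,\dots,Y_n$. Define

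$$
\hat q_n(t)=\tfrac n2\|\hat\theta_n-t\|^2_{\hat\Sigma_n},\qquad q_n(t)=\tfrac n2\|\bar Y_n-t\|^2_\Sigma .
$$

Cancelling the factors free of $t$ in the two likelihood ratios gives

$$
\log\hat\Lambda_n=\hat q_n(\theta_0)-J(\hat q_n),\qquad\log\Lambda_n^*=q_n(\theta_0)-J(q_n).
$$

Let $u=\sqrt{n/2}\,\Sigma^{-1/2}(\bar Y_n-t)$. Then

$$
1+q_n(t)=\left|\begin{pmatrix}1\\u\end{pmatrix}\right|^2,\qquad
1+\hat q_n(t)=\left|T_n\begin{pmatrix}1\\u\end{pmatrix}\right|^2,
$$

where

$$
T_n=\begin{pmatrix}1&0\\ \sqrt{n/2}\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\bar Y_n)&\ \hat\Sigma_n^{-1/2}\Sigma^{1/2}\end{pmatrix}.
$$

The matrix $T_n$ does not depend on $t$, and it tends to the identity almost surely. So $\hat q_n(t)$ and $q_n(t)$ are $\epsilon_n$-close for all $t$, where $\epsilon_n=\max(\|T_n\|,\|T_n^{-1}\|)^2-1\to0$. By Lemma 1, simultaneously for all priors,

$$
|\log\hat\Lambda_n-\log\Lambda_n^*|\le\epsilon_n\big(2+q_n(\theta_0)+J(q_n)\big)\le\epsilon_n\big(2+2q_n(\theta_0)+|\log\Lambda_n^*|\big).\tag{1}
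$$

In case (1), $2q_n(\theta_0)=\|Z\|_\Sigma^2$ does not depend on $n$, and we are done.

In case (2), let $B$ be a $\|\cdot\|_\Sigma$-ball about $\theta$ of any radius greater than $\rho$. Then $G(B)>0$ and

$$
\inf_{\operatorname{supp}G}q_n\le J(q_n)\le\sup_Bq_n-\log G(B).
$$

Since $\bar Y_n\to\theta$, it follows that $J(q_n)/n\to\rho^2/2$. Hence

$$
n^{-1}\log\Lambda_n^*\to\tfrac12\big(\|\theta-\theta_0\|_\Sigma^2-\rho^2\big)\ne0.\tag{2}
$$

As $q_n(\theta_0)=O(n)$, the right side of (1) is $o(|\log\Lambda_n^*|)$. $\blacksquare$

Theorem 5 and Corollary 1 of Fellows (2017) follow on replacing $n$ by $nk$, because the normal mSPRT for $n$ batch sums of size $k$ is $\Lambda_{nk}^*$. Only $nk\to\infty$ is needed, so $k=1$ is allowed. Any subvector of a GMM or maximum likelihood estimator is covered, since the proof uses nothing but (A). The normal mixture priors proposed in that paper all have full support.

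When the data do have a likelihood, one can also compare $\hat\Lambda_n$ with its mSPRT $\Lambda_n$. This is Theorem 2 of Fellows (2017), and it too needs no Taylor expansion. Let $K(t)=E_\theta\log\{f(X_1\mid\theta)/f(X_1\mid t)\}$. Part (2) below uses an argument of Schwartz (1965).

**Theorem 2.** *Fix $G$. Let $\hat\theta_n$ be the maximum likelihood estimator, or any other estimator, and suppose it is consistent at every parameter value.*

*(1) If (A) holds at $\theta_0$, then $\hat\Lambda_n$ is asymptotically valid for $\Lambda_n$.*

*(2) If (A) holds at a point $\theta\ne\theta_0$ in the support of $G$, and $K(t)\to0$ as $t\to\theta$, then $\hat\Lambda_n$ and $\Lambda_n$ merge at $\theta$.*

**Proof:** (1) Write $\Lambda_n=G\{\theta_0\}+R_n$, where $R_n$ is the integral over $t\ne\theta_0$. Let $A_n=\{|\hat\theta_n-\theta_0|\le r\}$. By change of measure and consistency,

$$
\limsup_nE_{\theta_0}[R_n1_{A_n}]\le\limsup_n\int_{t\ne\theta_0}P_t(A_n)\,G(dt)\le G\{0<|t-\theta_0|\le r\}.
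$$

The right side vanishes as $r\downarrow0$, and $P_{\theta_0}(A_n)\to1$ for each $r>0$. So $\Lambda_n\to G\{\theta_0\}$ in probability. The same argument applies to $\Lambda_n^*$, and Theorem 1 transfers the limit to $\hat\Lambda_n$.

(2) Consistency makes the laws at $\theta$ and $\theta_0$ distinct, so $K(\theta_0)\in(0,\infty]$. Choose a ball $B$ about $\theta$ with $\sup_BK<K(\theta_0)$, and let $G_B$ be $G$ conditioned on $B$. By Jensen's inequality,

$$
\log\Lambda_n\ge\log G(B)+\sum_{i=1}^n\log\frac{f(X_i\mid\theta)}{f(X_i\mid\theta_0)}-\sum_{i=1}^n\int\log\frac{f(X_i\mid\theta)}{f(X_i\mid t)}\,G_B(dt).
$$

The negative part of each log ratio has mean at most one, so Fubini's theorem and the strong law apply. They give $\liminf n^{-1}\log\Lambda_n\ge K(\theta_0)-\sup_BK>0$. Thus $\Lambda_n\to\infty$. By (2) and Theorem 1, $\hat\Lambda_n\to\infty$ in probability as well. $\blacksquare$

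The continuity of $K$ replaces, and is weaker than, the smoothness that a Taylor expansion of the log likelihood requires.

## 4 The Role of the Prior

### 4.1 Smooth Priors

One might read Fellows's definition as asking that the ratio of the two statistics tend to one. For smooth priors this holds under $H_0$, by the classical Laplace argument, which we include for completeness.

Let $\ell_n$ be the log likelihood and $D_n(t)=\ell_n(\hat\theta_n)-\ell_n(t)$. For the comparison with $\Lambda_n$ we use two standard conditions, each required to hold with probability tending to one.

- **(R1)** For each $\delta>0$, there is a ball about $\theta_0$ on which $\ell_n$ is twice continuously differentiable and $\|n^{-1}\nabla^2\ell_n+\Sigma^{-1}\|\le\delta$.
- **(R2)** For each ball about $\theta_0$, there is a $c>0$ such that $D_n\ge cn$ outside it.

**Theorem 3.** *Suppose that $\theta=\theta_0$, that (A) holds, and that $G$ has a density $g$ which is continuous and positive at $\theta$. Then $\hat\Lambda_n/\Lambda_n^*\to1$ in probability under the coupling of Theorem 1. If $\hat\theta_n$ is the maximum likelihood estimator and (R1) and (R2) hold, then also $\hat\Lambda_n/\Lambda_n\to1$ in probability.*

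**Proof:** Fix $a>0$. In probability, the $N(\hat\theta_n,\hat\Sigma_n/(an))$ density puts mass tending to one on any ball about $\theta$, and it tends to zero uniformly outside that ball. Therefore

$$
I_n(a):=\int e^{-a\hat q_n}g\,dt=(1+o_p(1))\,g(\theta)\det\!\big(2\pi\Sigma/(an)\big)^{1/2}.\tag{3}
$$

The same formula holds for $q_n$, and $\hat q_n(\theta_0)-q_n(\theta_0)\to0$. This proves the first claim.

Now fix $a>1$. By Taylor's theorem at $\hat\theta_n$ and (R1), there is a ball about $\theta_0$ on which $\hat q_n/a\le D_n\le a\hat q_n$ with probability tending to one. Outside it both functions are at least $cn$ for some $c>0$, again with probability tending to one. On these events,

$$
I_n(a)-e^{-cn}\le\int e^{-D_n}g\,dt\le I_n(1/a)+e^{-cn}.
$$

Divide by $I_n(1)$, apply (3), and let $a\downarrow1$. The ratio tends to one in probability. Since $\hat q_n(\theta_0)=O_p(1)$, the same bounds on $D_n$ give $D_n(\theta_0)-\hat q_n(\theta_0)=o_p(1)$. Finally, $\Lambda_n=e^{D_n(\theta_0)}\int e^{-D_n}g\,dt$. $\blacksquare$

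### 4.2 Stronger Statements That Fail

Away from $H_0$, the ratio reading is false. So is the claim of equivalence at every $\theta$ for every prior.

**The ratio need not tend to one.** Take $X_i\sim N(\theta,1)$ with $\theta=1$, $\theta_0=0$ and $G=N(0,1)$. Use the sample mean $\bar X$ and sample variance $s^2$. Formula (3) holds at any $\theta$, so $\log\Lambda_n^*=n\bar X^2/2+O_p(\log n)$ and $\log\hat\Lambda_n=n\bar X^2/(2s^2)+O_p(\log n)$. The delta method gives

$$
\frac{\log\Lambda_n^*-n/2}{\sqrt n}\Rightarrow N(0,1),\qquad\frac{\log\hat\Lambda_n-n/2}{\sqrt n}\Rightarrow N(0,\tfrac32).
$$

No coupling can make the ratio tend to one, and the two distribution functions do not become uniformly close.

**The tie excluded in Theorem 1 is a real exception.** Take $X_i\sim N(\theta,I)$ in $\mathbb R^2$ with $\theta=0$ and $\theta_0=(1,0)$. Let $G$ be uniform on $[0,1]\times[1,2]$, $\hat\theta_n=\bar X$ and $\hat\Sigma_n^{-1}=\operatorname{diag}(1+n^{-1/4},1)$. Write $\bar X=(\bar x,\bar y)$ and take $\bar Y_n=\bar X$.

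When $\bar y<1$ we have $J(q_n)\ge n(1-\bar y)^2/2$, so $\log\Lambda_n^*\le n(\bar y-\bar x)+O_p(1)$. Hence $\liminf P(\Lambda_n^*\le1)\ge1/2$.

On the other hand, the corner square of side $n^{-1/2}$ at $(0,1)$ has prior mass $1/n$, and on it $\hat q_n=n/2+O_p(\sqrt n)$. Also $\hat q_n(\theta_0)=n/2+n^{3/4}/2+O_p(\sqrt n)$. So $\hat\Lambda_n\to\infty$ in probability, and the sequences do not merge.

**The support condition in Theorem 2 cannot be dropped.** Take Bernoulli data with $\theta=1/4$, $\theta_0=1/2$ and the usual estimators. Let $G$ be uniform on $[0.01,0.02]$. The support is nearer to $\theta$ than $\theta_0$ is, so $\hat\Lambda_n\to\infty$ by (2) and Theorem 1. But $\Lambda_n$ is eventually at most the likelihood ratio at $0.02$. Its exponential rate is $\frac14\log0.04+\frac34\log1.96<0$, so $\Lambda_n\to0$.

## 5 Applications in Online Testing

### 5.1 Binary, Numeric and Ordinal Outcomes

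Suppose users are assigned to arms independently, with fixed positive probabilities. Estimated log risk ratios, log odds ratios, differences of proportions and differences of means satisfy (A) by the central limit theorem and the delta method, provided the limiting covariance is finite and nonsingular. Under the same proviso, the empirical AUC satisfies (A) by Brunner and Munzel (2000).

Theorem 1 thus applies directly to all five metrics considered by Fellows. Balanced allocation and a GMM representation are both unnecessary.

### 5.2 Continuous Monitoring

Definitions 1 and 2 concern one sample size at a time and do not by themselves bound the type I error. Fellows suggests that the error remains controlled even when $k=1$. We confirm this after a burn-in, under conditions stronger than (A).

For normal mixtures, bounds of this kind are due to Bibaut et al. (2022) and Waudby-Smith et al. (2024), who use strong invariance principles and allow dependent data. The proof below covers all priors at once and needs no invariance principle. It uses a supermartingale of the type introduced by Catoni (2012) and developed by Wang and Ramdas (2023). Domination as a general route to asymptotic validity is studied by Massiani et al. (2026).

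**Theorem 4.** *Under $H_0$, let $\psi_1,\psi_2,\dots$ be i.i.d. with mean zero, positive definite covariance $\Sigma$ and $E|\psi_1|^p<\infty$ for some $p\in(2,3]$. Put $S_n=\sum_{i\le n}\psi_i$, and suppose that almost surely*

$$
\hat\theta_n=\theta_0+S_n/n+o\big((n\log n)^{-1/2}\big),\qquad\hat\Sigma_n=\Sigma+o(1/\log n).
$$

*Then for every $\alpha\in(0,1)$,*

$$
\limsup_{m\to\infty}\ \sup_G\ P\Big(\sup_{n\ge m}\hat\Lambda_n\ge1/\alpha\Big)\le\alpha .
$$

**Proof:** After an affine change of parameter, $\theta_0=0$ and $\Sigma=I$. For all real $x$,

$$
e^{x-|x|^p}\le1+x+x^2/2 .
$$

For $x\le0$ this follows from Taylor's theorem, and for $x\ge1$ the left side is at most one. For $0\le x\le1$, use $e^x\le1+x+x^2/2+x^3\le(1+x+x^2/2)e^{x^p}$.

Apply this with $x=t^T\psi_i$. The right side has mean $1+|t|^2/2\le e^{|t|^2/2}$, so

$$
M_n(t)=\exp\Big(t^TS_n-\tfrac n2|t|^2-|t|^p\sum_{i\le n}|\psi_i|^p\Big)
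$$

is a nonnegative supermartingale starting at one. So is $\int M_n\,dG$.

We have $\hat\Lambda_n=\int\hat L_n\,dG$, where $\hat L_n(t)=\exp\big(nt^T\hat\Sigma_n^{-1}\hat\theta_n-\frac n2t^T\hat\Sigma_n^{-1}t\big)$. Let $r_n=\sqrt{(\log n)/n}$. By the law of the iterated logarithm, $|\hat\theta_n|=o(r_n)$ almost surely. So, eventually, $\hat L_n(t)\le e^{-n|t|^2/4}\le n^{-1/4}$ for all $|t|>r_n$. For $|t|\le r_n$,

$$
\Big|\log\frac{\hat L_n(t)}{M_n(t)}\Big|\le nr_n\big|\hat\Sigma_n^{-1}\hat\theta_n-S_n/n\big|+nr_n^2\|\hat\Sigma_n^{-1}-I\|+r_n^p\sum_{i\le n}|\psi_i|^p .
$$

The first two terms tend to zero almost surely by hypothesis, and the third does so by the strong law.

Hence, for each $\delta\in(0,1)$, there is an almost surely finite $N$, not depending on $G$, such that $\hat L_n(t)\le(1+\delta)M_n(t)+\delta$ for all $t$ and all $n\ge N$. Integrating and applying Ville's inequality,

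$$
P\Big(\sup_{n\ge m}\hat\Lambda_n\ge1/\alpha\Big)\le P(N>m)+\frac{1+\delta}{1/\alpha-\delta}.
$$

Let $m\to\infty$ and then $\delta\downarrow0$. $\blacksquare$

Because the bound is uniform in $G$, the prior may be tuned to the burn-in $m$, for instance to effects of size $m^{-1/2}$.

## 6 Discussion

The equivalence between the estimator-based statistic and the normal mSPRT comes down to inequality (1). That inequality uses only asymptotic normality, a consistent covariance estimate and the fact that the prior has mass one.

For a prior of full support, the two statistics agree on the log scale at every parameter value. For any other fixed prior they can disagree only at an alternative that is exactly as far from the support as it is from $\theta_0$. With the additional rates of Theorem 4, the statistic can be checked after every observation once a burn-in has passed.
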